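# Structural Averaged Controllability for Polynomial Ensembles: The Worst-case Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how simply a sparse linear ensemble can depend on its parameter and still be averaged controllable. Let the parameter have a compactly supported distribution on $\mathbb R^p$ with a nonzero absolutely continuous part. We show that every structurally averaged controllable pattern with $n\ge2$ states, and any number of inputs, has an averaged controllable realization with polynomial entries. The degree needed in the worst case is exactly $n-2$ when $p=1$. For each fixed $p$ it is $(1+o(1))(p!\,n)^{1/p}$, uniformly in the distribution. For single-input patterns we determine the worst-case degree up to an additive error of three. The lower bounds come from a dimension count, and a five-state example shows that this count is not always attained.

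## 1. Introduction

An ensemble system is a parameterized family of systems that all receive the same input. Averaged controllability, due to Zuazua [4], requires only that the mean state can be steered. Its structural form, modelled on the theory of Lin [5], asks which sparsity patterns carry an averaged controllable ensemble.

Gharesifard and Chen posed this question in [3] and answered it for one input in [2]. Moghaddam, Chen and Gharesifard [1] then settled the general case. The pattern must be accessible, and an acyclic part of it, the core, must satisfy a matching condition.

That theorem allows any bounded measurable dependence on the parameter. The realization in [1] uses step functions on the core, with a separate piece of the parameter space for each maximal path, and irrational powers elsewhere. Ensemble models, however, are often affine or polynomial in the parameter; see, e.g., [6]. The closest earlier result on such realizations is in [3], for the uniform measure on $[0,1]$. There, a star with a self-loop at its center is realized by monomials of degree at most $n$, and rooted trees are treated conditionally on a conjecture about sparse Hilbert matrices. We know of no earlier degree bound for general patterns.

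In this paper, we determine how far the realization in [1] can be simplified. Let $D_\mu(n)$ be the least degree that suffices for all structurally averaged controllable patterns with $n$ states. Here the distribution $\mu$ on $\mathbb R^p$ is prescribed, has compact support, and is not purely singular. Simple patterns force the space of available polynomials to have dimension at least $n-1$. We prove that this obstruction gives the exact answer for one parameter and the leading term for any fixed number of parameters:
$$
D_\mu(n)=n-2\quad(p=1),\qquad D_\mu(n)\sim(p!\,n)^{1/p}\quad(n\to\infty).
$$
From degree $D_\mu(n)$ on, almost every choice of coefficients works. The conjecture of [3] is neither used nor proved.

The difficulty lies in the upper bound. With weights of degree $d$, a walk of length $k$ contributes the integral of a polynomial of degree up to $kd$. Interpolating a step function at a few points does not control such integrals. Nor is a large supply of coefficients enough by itself: for the uniform measure on a ball of any dimension, one pattern with five states has no affine realization.

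On the core, we reduce the problem to the independence of Taylor polynomials of products. This is related to multivariate Padé approximation, where dimension counts are known to fail [9]. We solve it exactly for boxes of exponents and then pack boxes into a simplex. The argument borrows the triangular splitting of the Horace method [7] and classical Newton interpolation [8]. Outside the core, we magnify $\mu$ near a Lebesgue point and apply stationary phase. Detecting critical points through integrals of high powers is an idea found, in another setting, in [10].

Section 2 fixes notation and formulates the problem. Section 3 treats the core, states the main result, Theorem 3.2, proves the lower bounds, and then completes the upper bounds. Section 4 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

Let $\mathbb N=\{0,1,\dots\}$. Vectors in $\mathbb N^p$ are compared coordinatewise, and we use the multi-index notation $\sigma^\gamma$, $|\gamma|$, $\gamma!$. The real polynomials in $\sigma=(\sigma_1,\dots,\sigma_p)$ of total degree at most $d$ form a space $\mathcal P_d$ of dimension $\binom{d+p}{p}$.

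A property of finitely many real coefficients is *generic* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties can be imposed together. If the entries of a matrix are polynomials in the coefficients, a lower bound on its rank is generic as soon as it holds at one point.

### 2.2. Graph-theoretic notation

A pattern is a digraph $G$ with state nodes $\alpha_1,\dots,\alpha_n$ and input nodes $\beta_1,\dots,\beta_m$. No edge enters an input node, and self-loops count as cycles. The *core* is induced by the nodes that neither lie on a cycle nor can be reached from one. Let $n^*$ be its number of state nodes.

A walk of length $k\ge1$ starting at $\beta_i$ has *label* $(i,k)$. We call $G$ *admissible* if:

1. every state node can be reached from an input node;
2. one can choose a walk from an input to each state node of the core so that the labels are pairwise distinct.

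These are the accessibility and matching conditions of [1].

### 2.3. Problem formulation

Throughout, $\Sigma\subset\mathbb R^p$ is compact, and $\mu$ is a Borel probability measure on $\Sigma$ whose absolutely continuous part is nonzero. In particular, $\mathcal P_d$ embeds in $L^2(\mu)$. Let $\Pi_d$ be the orthogonal projection onto it. Consider
$$
\partial_t x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t).
$$
The pair $(A,B)$ is *averaged controllable* if $\int x(T,\sigma)\,d\mu$ can be steered to any point, from any bounded initial profile and for any $T>0$.

**Lemma 2.1** ([4]). *A bounded measurable pair is averaged controllable if and only if*
$$
\mathcal C(A,B)=\Big[\int B\,d\mu,\ \int AB\,d\mu,\ \int A^2B\,d\mu,\ \dots\Big]
$$
*has rank $n$.*

A pair compliant with $G$ is specified by a weight $w_e(\sigma)$ on each edge. The entry $A_{hj}$ is the weight of $\alpha_j\alpha_h$, the entry $B_{hi}$ is the weight of $\beta_i\alpha_h$, and all other entries vanish. The rows of $\mathcal C$ are indexed by state nodes and its columns by labels:
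$$
\mathcal C_{h,(i,k)}=\sum_{\tau}\int\prod_{e\in\tau}w_e\,d\mu. \tag{1}
$$
The sum runs over walks $\tau$ with label $(i,k)$ ending at $\alpha_h$, and edges are counted with multiplicity.

By [1, Theorem 3.7], under the hypotheses on $\mu$ made there, some bounded measurable compliant pair is averaged controllable if and only if $G$ is admissible. Necessity follows from (1) for every $\mu$. Sufficiency under our hypothesis will follow from Theorem 3.2.

Let $\mathbb V_d(G)$ be the space of compliant pairs with weights in $\mathcal P_d$.

**Definition 2.2.** Let $\deg_\mu(G)$ be the least $d$ for which $\mathbb V_d(G)$ contains an averaged controllable pair. Let $D_\mu(n)$ be the supremum of $\deg_\mu(G)$ over admissible patterns with $n$ states and any number of inputs.

The entries (1) are polynomials in the coefficients of the weights. Hence averaged controllability is generic in $\mathbb V_d(G)$ for every $d\ge\deg_\mu(G)$.

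For $n\ge2$ and $r\ge1$, put
$$
\delta_p(n)=\min\Big\{d:\binom{d+p}{p}\ge n-1\Big\},\qquad R_r=(p!\,r)^{1/p},
$$
$$
\bar d_p(n)=\begin{cases}n-2,&p=1,\\[1mm] \big\lfloor R_n+p\sqrt{R_n}\,(3+2\log_2n)\big\rfloor,&p\ge2.\end{cases}
$$
Then $\delta_1(n)=n-2$. Since $(d+1)^p\le p!\binom{d+p}{p}\le(d+p)^p$, we also have
$$
R_{n-1}-p\le\delta_p(n)\le R_n. \tag{2}
$$

## 3. Main result and proof

### 3.1. Polynomial weights on the core

**Theorem 3.1.** *Let $G$ be admissible with $n\ge2$ states, and let $d\ge\bar d_p(n)$. For a generic pair in $\mathbb V_d(G)$, the rows of $\mathcal C$ indexed by the core are linearly independent.*

We first work with formal power series in $\sigma$. A list of series is *poised* on a finite set $\Lambda\subset\mathbb N^p$ if the matrix of their coefficients at the exponents in $\Lambda$ is square and nonsingular.

Let $X$ be a family of distinct subsets of a finite set $E=\{1,\dots,|E|\}$. Given series $g_0$ and $g_e$ for $e\in E$, write
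$$
g_X=\Big(g_0\prod_{e\in F}g_e\Big)_{F\in X}.
$$
We say that $X$ *fits* $\Lambda$ if $g_X$ is poised on $\Lambda$ for some $g$. It is then poised for generic $g$, so one choice of $g$ serves any finite number of such statements.

A *split* of $X$ is an ordered partition $(X',X'')$ into nonempty parts, one of which consists of the members containing a given $e\in E$. Every family with at least two members has a split.

**Sublemma 1.** *Let $(X',X'')$ be a split of $X$. If $(g_{X'},h\,g_{X''})$ is poised on $\Lambda$ for some $g$ and some series $h$, then $X$ fits $\Lambda$.*

*Proof.* After a small perturbation, $h$ has a nonzero constant term and is invertible. If the members containing $e$ form $X''$, replace $g_e$ by $hg_e$. If they form $X'$, replace $g_0$ by $hg_0$ and $g_e$ by $g_e/h$. ∎

Consider a box $\prod_{i=1}^p\{0,\dots,b_i-1\}$. Enumerate its points as $\gamma(0),\gamma(1),\dots$, where $\gamma(j)$ is the digit vector in
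$$
j=\gamma_1+b_1\gamma_2+b_1b_2\gamma_3+\cdots.
$$
Set $L(t)=\{\gamma(j):0\le j<t\}$. This set is closed downward. The next result shows that boxes can be filled without waste.

**Sublemma 2.** *Let $t+s\le b_1\cdots b_p$. Let $\nu\in\mathbb N^p$, and let $\Gamma\subset\mathbb N^p$ be finite and disjoint from $\nu+\mathbb N^p$. Suppose that $U$ is poised on $\Gamma\cup(\nu+L(t))$ and $W$ is poised on $L(s)$. Then, for some series $h$, the list $(U,\sigma^\nu hW)$ is poised on $\Gamma\cup(\nu+L(t+s))$.*

*Consequently, every family $X$ with $|X|\le b_1\cdots b_p$ fits $L(|X|)$.*

*Proof.* **Step 1: reduction to monomials.** After invertible linear changes, the coefficient matrices of $U$ and $W$ on their respective sets are identities. The $t$ members of $U$ associated with $\nu+L(t)$ have zero coefficients on $\Gamma$, and so does $\sigma^\nu hW$. The matrix in question is therefore block triangular. Keep only the terms of these $t$ series that are divisible by $\sigma^\nu$, and divide by $\sigma^\nu$. This reduces the claim to $\Gamma=\varnothing$ and $\nu=0$.

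We may work modulo $(\sigma_1^{b_1},\dots,\sigma_p^{b_p})$. The automorphism
$$
\phi_\varepsilon:\sigma_i\mapsto\varepsilon^{b_1\cdots b_{i-1}}\sigma_i
$$
multiplies $\sigma^{\gamma(j)}$ by $\varepsilon^j$ and preserves poisedness. If $u$ is the member of $U$ or $W$ associated with $\gamma(j)$, then $\varepsilon^{-j}\phi_\varepsilon u\to\sigma^{\gamma(j)}$ as $\varepsilon\to0$. If a multiplier $h_0$ works for the limiting monomial lists, then $\phi_\varepsilon^{-1}h_0$ works for $U,W$ when $\varepsilon$ is small. So it suffices to treat the monomial lists.

**Step 2: reduction to interpolation.** Take $h_0=\exp(\sigma_1+\dots+\sigma_p)$. We must show that the matrix with entries
$$
\frac1{(\gamma(i)-\gamma(j))!},\qquad t\le i<t+s,\quad 0\le j<s,
$$
is nonsingular, where the entry is zero unless $\gamma(i)\ge\gamma(j)$. Multiply row $i$ by $\gamma(i)!$. The entry becomes the falling-factorial polynomial of exponent $\gamma(j)$, evaluated at $\gamma(i)$. Because $L(s)$ is closed downward, these polynomials form a basis of the span of $\{x^\gamma:\gamma\in L(s)\}$. It remains to prove the following:

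> A polynomial $P$ with exponents in $L(s)$ that vanishes at the digit vectors of $s$ consecutive indices is zero.

**Step 3: induction on $p$.** The case $p=1$ is clear. For $p>1$, write $s=kb_1+u$ with $0\le u<b_1$. Among the $s$ indices, $u$ residues modulo $b_1$ occur $k+1$ times and the others occur $k$ times. List the residues as $a_0,\dots,a_{b_1-1}$, with those occurring $k+1$ times first. Let $k_l$ be the number of occurrences of $a_l$. Expand
$$
P=\sum_{l=0}^{b_1-1}(x_1-a_0)\cdots(x_1-a_{l-1})\,P_l(x_2,\dots,x_p).
$$
Let $L'$ denote the initial segments of the box with sides $b_2,\dots,b_p$. The coefficient of $x_1^l$ in $P$ has exponents in $L'(k_l)$. The same holds for $P_l$, since it is a combination of the coefficients of $x_1^{l'}$ with $l'\ge l$.

Suppose that $P_0=\dots=P_{l-1}=0$. Setting $x_1=a_l$ shows that $P_l$ vanishes at the digit vectors of $k_l$ consecutive indices of the smaller box. By induction, $P_l=0$. Thus $P=0$.

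The last assertion of the sublemma follows by induction on $|X|$. A single member fits $\{0\}$. For a larger family, apply the first assertion to a split and use Sublemma 1. ∎

The exponents of $\mathcal P_d$ form a simplex, of which one box fills only a fraction when $p\ge2$. We now use many boxes, placed compatibly with the splits of $X$.

**Sublemma 3.** *Every family $X$ with $r\ge1$ members fits a set on which*
$$
|\gamma|\le R_r+p\sqrt{R_r}\,(3+2\log_2r).
$$

*Proof.* Write $R=R_r$ and $K=\lceil\sqrt R\,\rceil\le2\sqrt R$.

**Step 1: a tree of intervals.** Split $X$ repeatedly down to single members, always placing a part of at most half the size on the right. Number the leaves $0,\dots,r-1$ from left to right, and identify leaf $j$ with $[j,j+1)$. Each tree node is then a half-open interval $I$, with an associated subfamily $X_I$. Call the right children *light*. Every point lies in at most $\log_2r$ light intervals.

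**Step 2: cells.** The simplex $\Delta=\{x\ge0:\sum x_i\le R\}$ has volume $r$. For $k=0,\dots,p$, we construct successively finer partitions of $[0,r)$ into half-open *cells of level $k$*. Each such cell $J$ has a region
$$
Q_J=\Delta\cap\{a_i\le x_i<a_i'\text{ for }i\le k\}
$$
whose volume is the length of $J$. At level zero, take $J=[0,r)$ and $Q_J=\Delta$.

Let $J$ have level $k-1$. The map
$$
y\longmapsto\min J+\operatorname{vol}\big(Q_J\cap\{x_k<y\}\big)
$$
is an increasing homeomorphism from $[0,R-\sum_{i<k}a_i]$ onto the closure of $J$. Call the images in $J$ of the multiples of $R/K$ *primary points*. Cut $J$ at these points. Also cut at the left endpoint of each light interval containing a primary point, provided that this endpoint belongs to $J$.

The pieces are the subcells of $J$, and their preimages are their ranges $[a_k,a_k')$. There are at most $K(1+\log_2r)$ subcells, and each range has width at most $R/K$. Moreover:

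**(a)** A light interval $I$ contained in $J$, but in no subcell of $J$, starts at the left endpoint of a subcell.

Indeed, $I$ has a cut in its interior. If the cut is not primary, it is the left endpoint of a light interval containing a primary point. That interval lies inside $I$, because tree intervals are nested or disjoint. In either case $I$ contains a primary point, so $\min I$ is a cut.

**Step 3: lattice boxes.** Suppose that the subcells of a cell have ranges of widths $\omega_1,\omega_2,\dots$ in direction $k$. Give them consecutive ranges of $\lceil\omega_1\rceil,\lceil\omega_2\rceil,\dots$ integers in that direction, starting at zero. Descendants inherit these ranges.

Each cell $J$ of level $p$ thus receives a lattice box. Let $c_J$ be its lowest corner. The number of points in the box is an integer no smaller than the length of $J$, so it is at least $|J\cap\mathbb Z|$. Send the integers of $J$, in order, to $c_J+\gamma(0),c_J+\gamma(1),\dots$, using the enumeration of this box. This defines a map $\pi:\{0,\dots,r-1\}\to\mathbb N^p$. We write $\pi(I)$ for $\pi(I\cap\mathbb Z)$.

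Since $\sum a_i\le R$ for every cell,
$$
|\pi(j)|\le R+p\Big(\frac RK+K(1+\log_2r)\Big)\le R+p\sqrt R\,(3+2\log_2r).
$$
We also have:

**(b)** If $j$ precedes a cell $J$ of level $p$, then $\pi(j)\notin c_J+\mathbb N^p$.

To see this, take the first level $k$ at which $j$ and $J$ lie in different cells. Then $\pi(j)_k<(c_J)_k$. In particular, $\pi$ is injective.

**Step 4: induction on the tree.** Call a tree interval $I$ *anchored* if it starts at the left endpoint of a cell of level $p$ and $\pi(j)\ge\pi(\min I)$ for all integers $j\in I$. We claim that, for anchored $I$, the family $X_I$ fits $\pi(I)-c$, where $c=\pi(\min I)$. The root is anchored with $c=0$, so the claim proves the sublemma.

The claim is clear for a leaf. Otherwise, let $I'$ and $I''$ be the left and right children of $I$. The interval $I'$ is anchored, so $X_{I'}$ fits $\pi(I')-c$. Let $J$ be the cell of level $p$ containing $\min I''$. Its first integer lies in $I$, and hence $\nu:=c_J-c\ge0$.

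*Case 1: $I''\not\subset J$.* Let $k$ be the first level at which no cell contains $I''$. By (a), $I''$ starts at the left endpoint of a cell of level $k$. It therefore starts at $\min J$, and $(c_J)_i=0$ for $i>k$. All cells of level $p$ meeting $I''$ have the same integer ranges in the directions $i<k$. In direction $k$, their ranges start no lower than $(c_J)_k$.

Thus $I''$ is anchored, and $X_{I''}$ fits $\pi(I'')-c_J$. By (b), the coefficient matrix of $(g_{X_{I'}},\sigma^\nu g_{X_{I''}})$ on $\pi(I)-c$ is block triangular. Both diagonal blocks are nonsingular for generic $g$, so Sublemma 1 applies.

*Case 2: $I''\subset J$.* Let $t$ be the number of integers of $J$ preceding $I''$, and let $s=|X_{I''}|$. In the enumeration of the box of $J$,
$$
\pi(I')-c=\Gamma\cup(\nu+L(t)),\qquad \pi(I)-c=\Gamma\cup(\nu+L(t+s)),
$$
where $\Gamma$ is disjoint from $\nu+\mathbb N^p$ by (b). The family $X_{I''}$ fits $L(s)$ by the last assertion of Sublemma 2. Its first assertion, followed by Sublemma 1, proves the claim. ∎

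We next pass from power series to integrals.

**Sublemma 4.** *Let $r\le n-1$ and $d\ge\bar d_p(n)$. Let $H_1,\dots,H_r$ be nonzero polynomials in $(w_e)_{e\in E}$ whose monomials are squarefree, with no monomial occurring in two of them. For generic $w\in\mathcal P_d^E$, the projections $\Pi_dH_j(w)$ are linearly independent.*

*Proof.* In $H_j$, choose the monomial $\prod_{e\in F_j}w_e$ that maximizes $\sum_{e\in F_j}2^e$. The sets $F_j$ are distinct. They fit a subset of $\{|\gamma|\le d\}$, by Sublemma 2 if $p=1$ and by Sublemma 3 if $p\ge2$.

Let $T_d$ denote truncation at total degree $d$. A linear relation modulo terms of degree greater than $d$ survives multiplication by $g_0$, so this factor can be dropped. After truncating each $g_e$, we obtain $g_e\in\mathcal P_d$ such that the polynomials $T_d\prod_{e\in F_j}g_e$ are independent.

Put $(S_\varepsilon q)(\sigma)=q(\varepsilon\sigma)$. The operator $S_\varepsilon^{-1}\Pi_dS_\varepsilon$ fixes $\sigma^\gamma$ if $|\gamma|\le d$, and sends it to $O(\varepsilon)$ otherwise. On each polynomial it therefore converges to $T_d$. Hence the projections $\Pi_d\prod_{e\in F_j}S_\varepsilon g_e$ are independent for small $\varepsilon$.

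Fix such an $\varepsilon$, set $w_e=z^{2^e}S_\varepsilon g_e$, and let $z\to\infty$. After normalization, each $H_j(w)$ converges to its chosen product. This gives independence at one point, and hence generically. ∎

*Conclusion of the proof of Theorem 3.1.* Order the state nodes of the core topologically as $\alpha_1,\dots,\alpha_{n^*}$. Let $\lambda_1,\dots,\lambda_{n^*}$ be their distinct labels. Let $M_h$ be the minor of $\mathcal C$ on rows $1,\dots,h$ and columns $\lambda_1,\dots,\lambda_h$, with $M_0=1$. It depends only on the edges entering $\alpha_1,\dots,\alpha_h$. We show inductively that $M_h\not\equiv0$.

Let $v\alpha_h$ be the last edge of the chosen walk with label $\lambda_h$. Give it weight $q$, and give the other edges entering $\alpha_h$ weight zero. If $v$ is an input, then $q=1$ yields $M_h=M_{h-1}$.

Otherwise, $\mathcal C_{h,\lambda_j}=\int qH_j\,d\mu$. Here $H_j$ sums the weights of the paths to $v$ whose extensions to $\alpha_h$ have label $\lambda_j$. The core is acyclic, so these polynomials have squarefree monomials and share none. We have $H_h\ne0$. We also have $H_1=0$, because $\lambda_1$ has length one. Thus at most $n-1$ of $H_1,\dots,H_h$ are nonzero.

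For generic earlier weights, $M_{h-1}\ne0$ and the nonzero $H_j$ have independent projections, by Sublemma 4. Choose $q\in\mathcal P_d$ with $\int qH_h\,d\mu=1$ and $\int qH_j\,d\mu=0$ for $j<h$. Then $M_h=M_{h-1}\ne0$. ∎

### 3.2. The main result and the lower bounds

**Theorem 3.2.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^p$ with a nonzero absolutely continuous part, and let $n\ge2$. Then*
$$
\delta_p(n)\le D_\mu(n)\le\bar d_p(n).
$$
*The lower bound holds already for single-input patterns, and also for acyclic patterns. Moreover:*

1. *If $p=1$, then $D_\mu(n)=n-2$.*
2. *For fixed $p$, we have $D_\mu(n)=(p!\,n)^{1/p}+O\big(n^{1/(2p)}\log n\big)$, with a constant depending only on $p$.*
3. *If $G$ is admissible with $n$ states, and either $m=1$ or $n^*=0$, then $\deg_\mu(G)\le\delta_p(n)+3$.*

The lower bounds rest on the following observation.

**Lemma 3.3.** *Let $S$ be a set of state nodes, and let $t\ge1$. Suppose that every walk from an input to $S$ visits a fixed state node $\alpha_j$ exactly $t$ steps before its end. If $\mathbb V_d(G)$ contains an averaged controllable pair, then $|S|\le\binom{td+p}{p}$.*

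*Proof.* For $\alpha_h\in S$, put $c_h=(A^t)_{hj}\in\mathcal P_{td}$. Then $\mathcal C_{h,(i,k)}$ vanishes for $k\le t$, and for $k>t$ it equals
$$
\int c_h\,(A^{k-t-1}B)_{ji}\,d\mu.
$$
A linear relation among the $c_h$ therefore gives a relation among the rows. ∎

*Proof of the lower bound in Theorem 3.2.* Take the edges $\alpha_1\alpha_h$ for $2\le h\le n$. Complete them to a pattern in either of two ways.

- Add a self-loop at $\alpha_1$ and a single input feeding $\alpha_1$. This is the star considered in [3]. It is admissible because $n^*=0$.
- Add $n-1$ inputs feeding $\alpha_1$. This pattern is acyclic. It is admissible, with label $(1,1)$ for $\alpha_1$ and label $(h-1,2)$ for $\alpha_h$.

In both cases, Lemma 3.3 with $t=1$ gives $\binom{d+p}{p}\ge n-1$. ∎

**Example 3.4** (Bounded node degrees). Take a complete binary tree of depth $t\ge1$, directed away from its root. Attach a self-loop and one input to the root. This pattern is admissible, has $n=2^{t+1}-1$ states, and has all in-degrees and out-degrees at most three. Applying Lemma 3.3 to the leaves gives
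$$
\deg_\mu(G)\ge\frac{(p!\,2^t)^{1/p}-p}{t}.
$$
For fixed $p$, restricting to such sparse patterns therefore saves at most a factor $O(\log n)$.

**Example 3.5** (The dimension count is not always attained). Let $\mu$ be uniform on the unit ball of $\mathbb R^p$. Consider the single-input star with $n=5$ and affine weights. Write $a$ for the loop weight and $b$ for the input weight. The row of a leaf with incoming weight $c$ consists of a zero followed by the numbers $\int c\,a^kb\,d\mu$, $k\ge0$.

Suppose that $c(\sigma)=\langle v,\sigma\rangle$, with $v\ne0$ orthogonal to $\nabla a$ and $\nabla b$. Reflection in $v^\perp$ preserves $\mu$, $a$ and $b$, and changes the sign of $c$. The row is therefore zero. Hence the four leaf rows span at most three dimensions.

Thus no affine realization is averaged controllable, however large $p$ is. For $p\ge3$, this gives $D_\mu(5)\ge2>1=\delta_p(5)$.

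### 3.3. A reduced subgraph

For the upper bounds, it remains to treat the nodes outside the core. We use a variant of the reduction in [1, 2]. Let $G$ be admissible, and let $G^+$ be induced by these nodes.

Every node of $G^+$ has an in-neighbor in $G^+$. Hence each strong component that receives no edge from the rest of $G^+$ contains a cycle. By accessibility, such a component receives an edge from the core. Form a spanning subgraph $G'$ by keeping:

1. one incoming edge at each state node of the core;
2. for each component just described, one edge from the core and one cycle through its endpoint, which we call the *entry node*;
3. for each remaining node of $G^+$, the last edge of a shortest path to it from the chosen cycles.

In $G'$, the chosen cycles are disjoint, and each entry node is reached by exactly one path from the inputs. The other nodes of $G^+$ form trees directed away from the cycles.

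### 3.4. Construction of the cycle weight

Repeated traversals of a cycle produce powers of one polynomial $f$. The method of Section 3.1 is inadequate for these when $p\ge2$: the truncations $T_df^k$ span at most $d+1$ dimensions. We use the measure directly.

**Lemma 3.6.** *Suppose that $p=1$ and $d\ge n-2$, or that $d\ge\delta_p(n)+3$. Then there is $f\in\mathcal P_d$ such that the projections $\Pi_df^k$, $k\ge n$, span at least $n-1$ dimensions.*

*Proof.* Consider the first alternative. If $n=2$, take $f=1$. Otherwise take $f=\sigma$. If $q\in\mathcal P_d$ and $\Pi_d(\sigma^{2n}q)=0$, then $\int\sigma^{2n}q^2\,d\mu=0$, so $q=0$. The projections therefore span $\mathcal P_d$.

For the second alternative, let $\ell$ be the even number in $\{\delta_p(n)+2,\delta_p(n)+3\}$. Then $\ell\le d$ and $\dim\mathcal P_{\ell-2}\ge n-1$.

**Step 1: a model problem.** Choose a positive univariate polynomial $\varphi$ of degree $\ell$ with $\ell-1$ distinct real critical points and distinct critical values. For example, take $\varphi'=\prod_j(x-a_j)$ with generic real $a_j$, and add a large constant to $\varphi$. Each difference $\varphi(a_i)-\varphi(a_j)$ is a nonzero polynomial in the roots, since it is nonzero when $a_i$ and $a_j$ are adjacent.

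For generic positive $\theta_1,\dots,\theta_p$, the polynomial
$$
\psi(x)=\sum_{i=1}^p\theta_i\varphi(x_i)
$$
is positive and proper. Its critical points form the grid $Z=\{a_1,\dots,a_{\ell-1}\}^p$. They are nondegenerate and have distinct values.

We claim that the functionals
$$
\mathcal L_\tau(q)=\int_{\mathbb R^p}q\,e^{-\tau\psi}\,dx,\qquad\tau>0,
$$
span the dual of $\mathcal P_{\ell-2}$. Suppose that they all vanish on $q$. By uniqueness of the Laplace transform, the pushforward of $q\,dx$ under $\psi$ is zero. Consequently,
$$
\int q\,\chi(\psi)\,e^{\mathrm i s\psi}\,dx=0
\qquad\text{for all }s\in\mathbb R,\ \chi\in C_c^\infty(\mathbb R). \tag{3}
$$

We use the stationary phase formula [11, Section 7.7]. Let $z$ be a nondegenerate critical point of $\psi$, and let $a$ be smooth with compact support containing no other critical point. Then, as $s\to\infty$,
$$
s^{p/2}e^{-\mathrm is\psi(z)}\int a\,e^{\mathrm is\psi}\,dx\longrightarrow C_z\,a(z),\qquad C_z\ne0.
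$$
Given $z\in Z$, choose $\chi$ equal to one at $\psi(z)$ and zero near the other critical values. Then (3) gives $q(z)=0$. Thus $q$ vanishes on $Z$ and has degree at most $\ell-2$ in each variable, so $q=0$.

This proves the claim. Fix $\tau_1,\dots,\tau_{n-1}$ for which the functionals $\mathcal L_{\tau_j}$ are independent on $\mathcal P_{\ell-2}$.

**Step 2: magnifying $\mu$.** Let $\rho$ be the density of the absolutely continuous part of $\mu$. Lebesgue-almost every point is a Lebesgue point of $\rho$ at which the singular part of $\mu$ has density zero [12, Chapter 7]. Choose such a point where $\rho$ has a finite positive value $\rho_0$, and translate it to the origin.

Define $\mu_\varepsilon(Y)=\varepsilon^{-p}\mu(\varepsilon Y)$. As $\varepsilon\to0$, these measures converge to $\rho_0\,dx$ in total variation on every ball. They also satisfy
$$
\mu_\varepsilon(\{|x|\le T\})\le CT^p, \tag{4}
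$$
with $C$ independent of $T$ and $\varepsilon$. Put
$$
f_\varepsilon(\sigma)=1-c\,\varepsilon^\ell\psi(\sigma/\varepsilon)\in\mathcal P_\ell,
\qquad k_j=\Big\lceil\frac{\tau_j}{c\,\varepsilon^\ell}\Big\rceil.
$$
Since $\Sigma$ is compact, we can fix $c>0$ so that $0\le f_\varepsilon\le1$ on $\Sigma$ for all $0<\varepsilon\le1$. For $q\in\mathcal P_{\ell-2}$,
$$
\varepsilon^{-p}\int q(\sigma/\varepsilon)\,f_\varepsilon^{k_j}\,d\mu
=\int q\,(1-c\varepsilon^\ell\psi)^{k_j}\,d\mu_\varepsilon
\longrightarrow\rho_0\,\mathcal L_{\tau_j}(q).
$$
Indeed, the second integrand converges uniformly on balls. On the support of $\mu_\varepsilon$, its absolute value is at most $|q|e^{-\tau_j\psi}$, so (4) makes the tails uniformly small.

For small $\varepsilon$, the $n-1$ functionals on the left are therefore independent, and all $k_j\ge n$. Since $q(\sigma/\varepsilon)\in\mathcal P_d$, the projections $\Pi_df_\varepsilon^{k_j}$ are independent. ∎

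### 3.5. Completing the proof of the upper bounds

Call a column $(i,k)$ *late* if $k>n^*$. Every row of the core vanishes on the late columns.

**Proposition 3.7.** *Let $G$ be admissible with $n\ge2$ states, and let $d$ satisfy the hypothesis of Lemma 3.6. For a generic pair in $\mathbb V_d(G)$, the rows outside the core are linearly independent on the late columns.*

*Proof.* It suffices to prove this in $\mathbb V_d(G')$. Order the nodes of $G^+$ with the cycle nodes first, followed by the tree nodes, each after its in-neighbor. All rows below are restricted to late columns.

First consider the cycle nodes. Give every edge of the $s$th cycle a constant weight $\eta_s>0$, with the $\eta_s$ distinct. Give the other edges of $G'$ weight one. The row of a node on this cycle is supported on one input and one residue class of lengths modulo the cycle length. For large $k$ in that class, its entry is a fixed positive multiple of $\eta_s^k$. Different nodes of one cycle use different classes.

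In a nontrivial combination of these rows, choose a node with nonzero coefficient and largest $\eta_s$. Its term dominates as $k\to\infty$ in its class. Thus the cycle rows are independent at this point, and hence generically.

Now add the tree nodes one at a time. Let $q$ be the weight of the unique edge entering the next node. The earlier rows do not depend on $q$. As $q$ ranges over $\mathcal P_d$, the new row ranges over a linear space $Y$.

We claim that $\dim Y\ge n-1$ for generic values of the other weights. To check this at one point, consider the cycle upstream of the node. Give its edge into the entry node the weight $f$ of Lemma 3.6, and give all other edges of $G'$ weight one, apart from $q$. The walk that makes $k\ge n$ full turns contributes the entry $\int qf^k\,d\mu$. These entries occupy distinct late columns, so Lemma 3.6 proves the claim.

If there are at most $n-2$ earlier rows, some element of $Y$ lies outside their span. Otherwise there are $n-1$ earlier rows, and $n^*=0$. All columns are then late, and the entry nodes are fed directly by inputs. Generically, an earlier row has a nonzero entry in a column of length one, where all of $Y$ vanishes. Hence $Y$ cannot equal the span of the earlier rows. Since $\dim Y\ge n-1$, it is not contained in that span either.

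In both cases, some choice of $q$ extends the independent family. This completes the induction. ∎

*Proof of the upper bounds in Theorem 3.2.* Let $G$ be admissible and $d=\bar d_p(n)$. For $p\ge2$, (2) gives $d\ge\delta_p(n)+3$. Thus Theorem 3.1 and Proposition 3.7 both apply, for every $p$. Choose a pair in $\mathbb V_d(G)$ satisfying both conclusions.

Take a linear relation among the rows of $\mathcal C$. Restricting it to the late columns shows that its coefficients outside the core vanish. The remaining coefficients vanish by Theorem 3.1. By Lemma 2.1, the pair is averaged controllable. Hence $D_\mu(n)\le\bar d_p(n)$, and items 1 and 2 follow from the lower bound and (2).

For item 3, take $d=\delta_p(n)+3$. If $n^*=0$, Proposition 3.7 suffices. If $m=1$ and $n^*>0$, the distinct labels of the core must have lengths $1,\dots,n^*$. The core therefore has a spanning path, as observed in [1]. Weight one on this path and zero elsewhere makes the core rows independent. They are thus generically independent in $\mathbb V_d(G)$, and the preceding argument applies. ∎

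## 4. Conclusion

For a compactly supported distribution that is not purely singular, the criterion of [1] remains valid with polynomial weights. Degree $n-2$ is necessary in the worst case and always sufficient for one parameter. For a fixed number $p$ of parameters, the worst-case degree is asymptotic to $(p!\,n)^{1/p}$. Equivalently, $(1+o(1))n$ coefficients per edge are needed and suffice, whatever the number of inputs.

We have not determined $D_\mu(n)$ exactly for $p\ge2$, and Example 3.5 shows that it can exceed $\delta_p(n)$. We do not know whether the excess is bounded for multi-input patterns, as it is for single-input ones. It also remains open to compute $\deg_\mu(G)$ for an individual pattern by a graph-theoretic rule.
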